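# Can Forward-Backward Learning Find a Representation That Exists? Tabular Counterexamples at Full Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward (FB) representation learning pre-trains one pair of representations for all downstream rewards. Zheng, Jayanth, and Eysenbach showed that exact FB representations need dimension at least $|\mathcal S\times\mathcal A|$, and left open whether FB training converges. We show that it can fail even at that dimension. We study tabular gradient flow with uniform data, a spherical latent prior, softmax policies, and an orthonormality penalty. For any fixed positive hyperparameters, we construct a finite environment, with discount close to one, in which every stationary exact solution is unstable. From any full-support Gaussian initialization, the training loss almost surely does not tend to zero. This holds for the temporal-difference loss with Polyak targets and for the Monte Carlo loss, which does not bootstrap. In the latter case, freezing either the policies or the backward representation restores stability. We also study exact Bellman backups with greedy policies, each followed by the nearest orthonormal refactorization. For every discount in $(0,1)$, there is an environment in which an open set of initializations leads to a two-cycle. On a reward bounded by one, the resulting zero-shot policy has value $0$, while the optimal value is $\gamma$.

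## 1 Introduction

A pre-trained model is useful only if its architecture can express a good solution and its training procedure can find one. In reinforcement learning (RL), forward-backward (FB) representations [1, 2] offer a clean answer to the first requirement. They factorize the successor measures of a family of policies, and an exact factorization yields an optimal policy for every reward. The second requirement is harder to verify, because the policies are themselves computed from the factorization.

Zheng, Jayanth, and Eysenbach [3] examined both requirements. They proved that exact solutions need representation dimension $d\ge|\mathcal S\times\mathcal A|$, and that the FB Bellman operator is not a contraction. They also saw training stall in a small environment with $d=|\mathcal S\times\mathcal A|$. They attributed this to the circular dependency between representations and policies, and proposed one-step FB to remove it. An operator that does not contract may still converge, however, and they left convergence open. We ask the question in the case most favorable to FB:

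> *If exact FB representations exist and all gradients are exact, does FB training find them?*

The answer can be no. **First**, we study simultaneous gradient training of tabular representations. For any fixed positive hyperparameters, we build an environment with discount close to one in which every stationary exact solution is unstable, and randomly initialized training almost surely approaches none of them (Theorem 1). **Second**, we identify the cause. With the Monte Carlo loss, cutting the circular dependency at either end restores stability in the same environment (Proposition 1). **Third**, we show that fitting each Bellman target exactly does not guarantee convergence either. With the nearest orthonormal refactorization, the iterates can be attracted to a cycle with a poor zero-shot policy (Theorem 2).

Thus the missing contraction in [3] cannot be replaced by a general stability guarantee for these procedures, even at full rank.

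## 2 Preliminary

This section fixes notation and the training model. Appendix A discusses related work.

**Successor measures.** We consider a finite controlled Markov process (CMP) with $n=|\mathcal S\times\mathcal A|$ state-action pairs and discount $\gamma\in(0,1)$. A policy $\pi$ has a transition matrix $P^\pi$ on pairs and a successor measure
$$M^\pi=(1-\gamma)(I-\gamma P^\pi)^{-1}.$$
Its Q-value for a reward vector $r$ is $M^\pi r$. Matrix norms are Frobenius norms unless stated otherwise.

**FB representations.** We take the data distribution to be uniform on pairs and set $d=n$. The latent $z$ is uniform on the sphere $\mathcal Z$ of radius $\sqrt n$, and $\mathbb E$ denotes expectation over $z$. Let $F_z\in\mathbb R^{n\times n}$ have rows $F(s,a,z)^\top/\sqrt n$, and let $B\in\mathbb R^{n\times n}$ have columns $B(s,a)/\sqrt n$. As is usual for discrete actions [1, 3], training uses a softmax policy with inverse temperature $\beta>0$:
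$$\pi_z(a\mid s)\propto\exp\big(\beta F(s,a,z)^\top z\big)=\exp\big(\beta\sqrt n\,(F_zz)_{(s,a)}\big).\tag{1}$$
We call $(F,B)$ a *ground truth* if $F_zB=M^{\pi_z}$ for every $z$. The latent assigned to a reward $r$ is $Br$, rescaled to lie on $\mathcal Z$.

**Objectives.** The Monte Carlo (MC) and temporal-difference (TD) targets are
$$Y_z^{\rm MC}=M^{\pi_z},\qquad Y_z^{\rm TD}=(1-\gamma)I+\gamma P^{\pi_z}\bar F_z\bar B,$$
where $\bar F,\bar B$ are target representations. With residual $R_z=Y_z-F_zB$, the training loss is
$$\mathcal L=\tfrac12\mathbb E\|R_z\|^2+\lambda\|BB^\top-I\|^2.\tag{2}$$
No gradient passes through $Y_z$. The two terms have the same gradients as the FB losses and the orthonormality penalty of [3].

**The FB flow.** Simultaneous tabular training follows
$$\dot F_z=R_zB^\top,\qquad \dot B=\eta\Big(\mathbb E[F_z^\top R_z]-4\lambda(BB^\top-I)B\Big).\tag{3}$$
Each $F_z$ has learning rate one, and $\eta>0$ is the relative learning rate of $B$. For the TD loss we add Polyak averaging at rate $\kappa>0$:
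$$\dot{\bar F}=\kappa(F-\bar F),\qquad \dot{\bar B}=\kappa(B-\bar B).$$
This is a smooth differential equation on the separable Banach space $\mathcal W$ of parameters that are continuous in $z$, with the supremum norm. For the TD loss, $\mathcal W$ includes the targets.

**Stationary ground truths.** At a ground truth $B$ is invertible, because $M^{\pi_z}$ is. When $\lambda>0$, a ground truth is therefore stationary exactly when $B$ is orthogonal and any targets equal the online parameters. We write $\mathcal G\subset\mathcal W$ for the set of these points. They are the only ground truths to which the flow could converge.

## 3 Understanding the Failure of Gradient Training

We describe the environment in §3.1, show that training fails on it in §3.2, and isolate the cause in §3.3.

### 3.1 What Does a Hard Environment Look Like?

Let $k\ge16$ be a multiple of $4$, let $N$ be a multiple of $k$, and put $\delta=N^{-1/4}$. Every state has the actions $a\in\mathbb Z/k\mathbb Z$. Define
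$$h(a)=\Big(2\sqrt5,\ \cos\tfrac{2\pi a}{k},\ \sin\tfrac{2\pi a}{k},\ \cos\tfrac{\pi a}{2},\ \sin\tfrac{\pi a}{2}\Big)^\top,\qquad \Delta=\operatorname{diag}(1,1,1,\delta,\delta),$$
with coordinates numbered $0,\dots,4$. Fix an orthogonal $5\times5$ matrix $O$ whose first column is $\mathbf 1/\sqrt5$.

**Definition 1 (Gear CMP).** The gear CMP has three layers.

1. There are $N/k$ *start states*, and so $N$ start pairs. Every start pair leads to the decision state.
2. At the *decision state* $s$, action $a$ leads to one of five absorbing states, with probability vector $p(\cdot\mid a)=\frac1{10}O\Delta h(a)$.
3. At an *absorbing state*, every action stays in place.

The vector $p(\cdot\mid a)$ equals $\mathbf 1/5$ plus a zero-sum vector of norm at most $\sqrt2/10$, so it is a probability vector.

An action has a strong effect through coordinates $1,2$ and a weak effect through coordinates $3,4$. While the strong effect turns once around its circle, the weak effect turns $k/4$ times, like a small gear driven by a large one.

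### 3.2 Does Training Approach a Ground Truth?

The gear CMP has exactly one ground truth for each orthogonal $B$ (Appendix B.1). None of them is stable.

**Theorem 1.** Fix $\eta,\lambda,\beta>0$, and take either the MC loss or the TD loss with any $\kappa>0$. Fix $k$ as above and $\varepsilon\in(0,1/4)$. For every sufficiently large $N$, there is $\gamma_N<1$ such that the following hold on the gear CMP for all $\gamma\in(\gamma_N,1)$.

1. At every point of $\mathcal G$, the Jacobian of the FB flow has an eigenvalue within $\varepsilon$ of
$$\mu_\star=\frac{k}{4\pi}-1>\frac14 .$$
2. There is $r_0>0$ with the following property. Draw the initial parameters from any Gaussian measure with full support on $\mathcal W$. With probability one, either the solution $w(t)$ blows up in finite time, or
$$\limsup_{t\to\infty}\operatorname{dist}(w(t),\mathcal G)\ge r_0\qquad\text{and}\qquad\limsup_{t\to\infty}\mathcal L(w(t))>0 .$$

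See Appendices B.1–B.5 for the proof. The Gaussian may have any mean and an arbitrarily small scale, so the theorem includes a slightly perturbed exact solution. The limiting growth rate $\mu_\star$ does not depend on the hyperparameters, and it is unbounded in the number of actions. Discretizing does not remove the linear instability: an Euler step of size $c>0$ turns an eigenvalue $\mu$ with $\operatorname{Re}\mu>0$ into $1+c\mu$, whose modulus exceeds one.

The intuition is as follows. Shear $B$ slightly, so that the strong coordinates of a latent leak into the weak coordinates of its reward. Once $F$ adapts, the boundaries between neighboring actions shift. Latents that cross a boundary now have different targets at all $N$ start pairs. Because the weak effect turns quickly, these changes are strongly correlated with the weak coordinates of $F$. Regression explains them by shearing $B$ in the same direction as before, by $k/(4\pi)$ times as much. With sixteen actions, this gain is $4/\pi>1$.

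### 3.3 Is the Circular Dependency Responsible?

The MC loss does not bootstrap, and the model can fit every target exactly. The next result shows that the feedback between $B$ and the policies is what causes its instability.

**Proposition 1.** Consider any gear CMP with $\gamma\in(0,1)$ and any positive hyperparameters.

1. If $B$ is frozen at an orthogonal matrix, then $F$ converges uniformly to the corresponding ground truth from every initialization, under either loss.
2. If the policies in the MC target are frozen, then every exact factorization with orthogonal $B$ is stable in $L^2$. Solutions that start near it converge exponentially to an exact factorization.

See Appendix B.6 for the proof. Part 2 includes MC one-step FB, where all policies equal the behavioral policy. It gives a rigorous instance of the stability advantage proposed in [3].

## 4 Do Exact Bellman Backups Restore Convergence?

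Zheng et al. [3] also view FB as repeated application of a Bellman operator. That operator specifies the next product $F_zB$, but not its factors. We model a warm start by moving the factors as little as possible.

**Definition 2 (Exact FB iteration).** Given $(F_t,B_t)$ with $B_t$ orthogonal, let $\pi_{t,z}$ be greedy for $F_{t,z}z$, with ties broken by a fixed rule. The next iterate minimizes
$$\eta\,\mathbb E\|F_z-F_{t,z}\|^2+\|B-B_t\|^2$$
over orthogonal $B$, subject to $F_zB=(1-\gamma)I+\gamma P^{\pi_{t,z}}F_{t,z}B_t$ for all $z$.

This procedure has no regression error and no orthonormality error. We run it on a variant of the three-state example in [3]. The *fork CMP* has actions $\{+,-\}$, $N$ start states, and absorbing states $s_1,s_2$. From every start state, action $+$ leads to $s_1$ and action $-$ leads to $s_2$.

**Theorem 2.** Let $\gamma\in(0,1)$, $\eta>0$, and $q=\frac{1-\gamma}{1+\gamma}$, and suppose $N\ge 4(2+\eta)/(\eta\gamma^2q^2)$. Among initializations with $F_0$ bounded and measurable and $B_0$ orthogonal, there is a nonempty $L^2$-open set on which the following hold for the fork CMP.

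1. Exact FB iteration converges in $L^2$ to a cycle of period two.
2. Let $r(s_1,\pm)=\pm1$ and $r=0$ elsewhere. At all sufficiently late iterations, the zero-shot policy for $r$ has value $0$ at every start state. The optimal value is $\gamma$.

See Appendix B.7 for the proof. The non-contraction argument of [3] uses the fact that an orthogonal change of factors preserves their product but changes the policy. In our cycle, the algorithm makes such a change by itself at every step. Reflecting $B$ is cheaper than correcting $N$ rows of $F$, and each reflection reverses the policy whose backup was just fitted.

## 5 Conclusion and Limitations

Does enough representation capacity make FB learnable? In the tabular models studied here, it does not. The circular dependency can destabilize every exact solution, and no fixed positive hyperparameters avoid this in all environments. A convergence theorem must restrict the environment, adapt the hyperparameters to it, or change the algorithm.

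**Limitations.** We analyze population gradients, without neural networks, adaptive optimizers, or latents sampled from $B$. Theorem 1 gives no explicit bounds on $N$, $\gamma_N$, or $r_0$, and no lower bound on regret. Its almost-sure claim needs $\lambda>0$ and, for the TD loss, noise in the initial targets as well. It therefore does not by itself explain the unregularized didactic experiment in [3]. Theorem 2 gives explicit regret, but for one refactorization rule and an open set of initializations.

## Appendix A. Related Work

**Theory of FB representations.** Touati and Ollivier [1] proved that exact representations exist in finite CMPs when $d$ is large enough, and that with greedy policies they encode all optimal policies. Blier et al. [4] characterized the fixed points of factorized successor learning for a fixed policy. Recent work studies approximation error [5] and non-collapse for a related latent-predictive objective [6]. The closest work is [3], from which we take the losses, the convergence question, and the suggestion that circularity is the obstacle. We know of no earlier proof that FB training can fail to converge at full rank.

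**Divergence in RL.** The classical examples of Baird [7] and of Tsitsiklis and Van Roy [8] use bootstrapping with function approximation. Feedback through the policy is also a known source of failure. Fairbank and Alonso [9] made TD(1) diverge with a greedy policy, and Young and Sutton [10] studied oscillation under approximate evaluation and greedification. In Theorem 1 every policy can be evaluated exactly and the data distribution is fixed. The feedback acts through the learned correspondence between latents and rewards. Softmax backups can misbehave on their own [11], but Proposition 1 excludes that explanation here.

**Proof techniques.** Our passage from instability to almost-sure avoidance adapts the standard cone argument of stable-manifold theory [12], in the spirit of saddle avoidance for gradient descent [13]. The refactorization in Theorem 2 is an orthogonal Procrustes problem [14].

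## Appendix B. Theoretical Analysis

We compute an unstable eigenvalue in the limit $\gamma=1$, where the problem reduces to $5\times5$ matrices, and then perturb to $\gamma<1$.

### B.1 Ground Truths and Their Jacobians

Write $e_{x,a}$ for the standard basis vector of a pair. For an absorbing state $x$, let $\nu_x=\sum_b\pi(b\mid x)e_{x,b}$. The rows of $M^\pi$ at absorbing, decision, and start pairs are
$$
\begin{aligned}
m_{x,a}&=(1-\gamma)e_{x,a}+\gamma\nu_x,\\
m_{s,a}&=(1-\gamma)e_{s,a}+\gamma\textstyle\sum_xp(x\mid a)\nu_x,\\
m_{o,a}&=(1-\gamma)e_{o,a}+\gamma\textstyle\sum_b\pi(b\mid s)m_{s,b}.
\end{aligned}\tag{4}
$$
These formulas extend $M^\pi$, and both flows, smoothly to $\gamma=1$. The policy at start states never enters the flow.

Fix an orthogonal $B$ and consider the equation $F_z=M^{\pi_z}B^\top$. At an absorbing state, the differences between rows of $M^\pi$ do not depend on $\pi$, so (1) determines the policy there. This determines the decision rows, then the policy at $s$, and then the start rows. Hence there is exactly one solution, and it is smooth in $(B,\gamma,z)$. In particular, $\mathcal G$ is compact.

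For orthogonal $Q$, the map
$$(F_z,B)\mapsto(F_{Q^\top z}Q^\top,\ QB),$$
applied also to the targets, is a linear isometry of $\mathcal W$ that commutes with the flow. These maps act transitively on $\mathcal G$. All Jacobians on $\mathcal G$ are therefore isometrically conjugate to the Jacobian $\mathcal J_\gamma$ at the point
$$B=I,\qquad F_z=M_z:=M^{\pi_z}.$$
The operator $\mathcal J_\gamma$ is bounded and is norm-continuous in $\gamma\in(0,1]$.

For $\operatorname{Re}\mu>0$, define
$$
(\phi,\alpha)=\begin{cases}\big(0,\ \frac1{1+\mu}\big)&\text{for MC},\\[2pt] \big(\frac\kappa{\kappa+\mu},\ \frac1{1+\kappa+\mu}\big)&\text{for TD}.\end{cases}
$$
In both cases $|\phi|<1$ and
$$(1+\mu)\alpha=1-\phi(1-\alpha).\tag{5}$$

**Lemma 1.** For $\gamma\in(0,1]$, the spectrum of $\mathcal J_\gamma$ in $\{\operatorname{Re}\mu>0\}$ consists of isolated eigenvalues of finite multiplicity.

*Proof.* Let $\mathcal J^0$ be obtained from $\mathcal J_\gamma$ by setting to zero every block that involves $B$ or $\bar B$. The difference $\mathcal J_\gamma-\mathcal J^0$ has finite rank.

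Let $\operatorname{Re}\mu>0$. After eliminating the target variable, inverting $\mu-\mathcal J^0$ amounts to solving
$$(1+\mu-\gamma\phi P^{\pi_z})V_z-\Gamma_z(V_z)=W_z$$
for a given $W$. Here $\Gamma_z(V_z)$ is the first-order change of $Y_z$ caused by the change of policy.

We solve in stages. Subtracting two rows at the same absorbing state cancels both the $P^{\pi_z}$ term and $\Gamma_z$. This determines the row differences of $V_z$ there, and hence the policy change at absorbing states. Now $\Gamma_z$ is known on all non-start rows. These rows are closed under transitions, so a Neumann series determines them, using $|\gamma\phi|<|1+\mu|$. They determine the policy change at $s$, and then the start rows. Each step is continuous and bounded in $z$.

Thus $\mu-\mathcal J^0$ is invertible throughout the half-plane. Since $\mu-\mathcal J_\gamma$ is invertible for large $\mu$, the analytic Fredholm theorem gives the claim. ∎

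### B.2 Reduction to Five Dimensions

Set $\gamma=1$. The ground-truth policy is then uniform at absorbing states. Let $\mathbf 1_x$ indicate the $k$ pairs at the absorbing state $x$, and put
$$U=k^{-1/2}[\mathbf 1_{x_1}\cdots\mathbf 1_{x_5}]\,O,\qquad y=U^\top z,\qquad c=\frac1{10\sqrt k},\qquad\Lambda=\beta c\sqrt n .$$
The columns of $U$ are orthonormal. At the decision state, define the action probabilities and their mean feature by
$$\pi_a(y)\propto\exp\big(\Lambda h(a)^\top\Delta y\big),\qquad g(y)=\sum_a\pi_a(y)h(a).$$
By (4), the absorbing, decision, and start rows of $M_z$ are respectively
$$\mathbf 1_x^\top/k,\qquad c\,h(a)^\top\Delta U^\top,\qquad c\,g(y)^\top\Delta U^\top.\tag{6}$$
Also $P^{\pi_z}M_z=M_z$.

Consider a perturbation $e^{\mu t}(V,X)$ of $(F,B)$. For the TD loss, perturb the targets by $\phi$ times the same amount, which solves the Polyak equations. The remaining eigenvalue equations are
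$$(1+\mu)V_z=-M_zX+\phi P^{\pi_z}(V_z+M_zX)+\Gamma_z(V_z),\tag{7}$$
$$\mu X=\eta\big(\mu\,\mathbb E[M_z^\top V_z]-4\lambda(X+X^\top)\big).\tag{8}$$
In (8) we used that the perturbation of $R_z$ equals $\mu V_z$.

Let $\partial_vM_z$ denote the derivative of (6) with respect to $z$ in direction $v$. It is supported on start rows. We claim that (7) is solved by
$$V_z=-\alpha\Big(M_zX+\frac{\partial_{Xz}M_z}{1+\mu}\Big).\tag{9}$$
Indeed, the rows of $V_z$ at any one absorbing state are equal, so the policy there does not change. At $s$, the logits change exactly as if $z$ had moved by $-\alpha Xz$. Thus $\Gamma_z(V_z)=-\alpha\,\partial_{Xz}M_z$ for both losses. No transition enters a start state, so $P^{\pi_z}\partial_{Xz}M_z=0$. Equation (7) now reduces to (5).

Take $X=U\Delta^{-1}\zeta U^\top$ with $\zeta\in\mathbb C^{5\times5}$. Write $Dg$ for the Jacobian of $g$, and define
$$A=\frac1k\sum_ah(a)h(a)^\top=\operatorname{diag}\big(20,\tfrac12,\tfrac12,\tfrac12,\tfrac12\big),$$
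$$A_N=\mathbb E[gg^\top],\qquad C_N(\zeta)=\mathbb E\big[g\,(\zeta y)^\top Dg\big].$$
We have $Dg=\Lambda\operatorname{Cov}_{a\sim\pi}(h(a))\,\Delta$. Since the covariance is symmetric,
$$(Dg\,\Delta^{-1}\zeta y)^\top\Delta=(\zeta y)^\top Dg .$$
Summing over the rows in (6) therefore gives
$$\mathbb E[M_z^\top M_z]=U\big(I+c^2\Delta(kA+NA_N)\Delta\big)U^\top,$$
$$\mathbb E[M_z^\top\partial_{Xz}M_z]=Nc^2\,U\Delta\,C_N(\zeta)\,U^\top.$$

Substitute (9) into (8), remove the outer factors $U$ and $U^\top$, and multiply on the left by $\Delta^{-1}/(\eta\mu\alpha Nc^2)$. The result is
$$A_N\zeta+\frac{C_N(\zeta)}{1+\mu}+\mathcal E_N(\mu)\zeta=0,\tag{10}$$
where
$$\mathcal E_N(\mu)\zeta=\frac kNA\zeta+\frac{\Delta^{-1}}{\alpha Nc^2}\Big[\Big(\frac1\eta+\alpha\Big)\Delta^{-1}\zeta+\frac{4\lambda}\mu\big(\Delta^{-1}\zeta+\zeta^\top\Delta^{-1}\big)\Big].$$
Every nonzero solution of (10) yields an eigenvector of $\mathcal J_1$ with eigenvalue $\mu$. The remainder $\mathcal E_N$ is analytic on $\{\operatorname{Re}\mu>0\}$. It is $O(1/(N\delta^2))=O(N^{-1/2})$, uniformly on compact subsets.

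### B.3 The Gain of the Feedback Loop

Let $\vartheta_a=2\pi(a+\frac12)/k$, and define
$$b_a=(0,\cos\vartheta_a,\sin\vartheta_a,0,0)^\top,\qquad n_a=(0,-\sin\vartheta_a,\cos\vartheta_a,0,0)^\top.$$
In the plane of coordinates $1,2$, the vector $b_a$ points along the limiting boundary between actions $a$ and $a+1$, and $n_a$ is normal to it.

**Lemma 2.** As $N\to\infty$, we have $A_N\to A$ and $C_N\to C$, where
$$C(\zeta)=\frac1{2\pi}\sum_a\frac{h(a)+h(a+1)}2\,\Big[(h(a+1)-h(a))^\top\zeta b_a\Big]\,n_a^\top.\tag{11}$$

*Proof.* The density of $y$ is proportional to $(1-|y|^2/n)_+^{(n-7)/2}$. It converges locally uniformly to the standard Gaussian density and is bounded by a constant times $e^{-|y|^2/4}$.

As $N\to\infty$, we have $\Lambda\to\infty$ and $\delta\to0$. For almost every $y$, the policy therefore concentrates on the action maximizing $y_1\cos\frac{2\pi a}k+y_2\sin\frac{2\pi a}k$. Each action has limiting probability $1/k$, which proves $A_N\to A$.

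For $C_N$, put $d_{ab}=\Lambda\Delta(h(a)-h(b))$ and use the identity
$$Dg=\sum_{\{a,b\}}\pi_a\pi_b\,(h(a)-h(b))\,d_{ab}^\top,$$
where the sum is over unordered pairs of distinct actions. Fix one pair. Then $|d_{ab}|\to\infty$, and $d_{ab}/|d_{ab}|$ converges to a unit vector in the plane of coordinates $1,2$. Change variables by
$$y=y^\perp+\tau\,d_{ab}/|d_{ab}|^2,\qquad y^\perp\perp d_{ab}.$$
The Jacobian of this substitution cancels the factor $|d_{ab}|$. With $\sigma$ the logistic function,
$$\pi_a\pi_b=(\pi_a+\pi_b)^2\sigma'(\tau).$$
Identify the hyperplanes $d_{ab}^\perp$ with their limit by rotations that tend to the identity. The integrand, including the density, is bounded by a constant times $\sigma'(\tau)e^{-|y^\perp|^2/5}$, so dominated convergence applies.

At almost every point of the limiting hyperplane, $\pi_a+\pi_b\to0$ unless $a$ and $b$ are both maximizers. This happens only for neighbors $a,a+1$, on the half-hyperplane $b_a^\top y>0$. There $\pi_a+\pi_{a+1}\to1$, and $g$ tends to the combination of $h(a)$ and $h(a+1)$ with weights $\sigma(\pm\tau)$. Integrating against $\sigma'(\tau)$ gives their midpoint. Finally, the integral of $y$ against the Gaussian density on this half-hyperplane is
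$$b_a\int_0^\infty\frac{u\,e^{-u^2/2}}{2\pi}\,du=\frac{b_a}{2\pi}.$$
Summing over neighbors gives (11). ∎

**Lemma 3.** Let $\zeta_\star$ have entries $1$ at positions $(3,1)$ and $(4,2)$, and zeros elsewhere. Then
$$A\zeta_\star=\tfrac12\zeta_\star,\qquad C(\zeta_\star)=-\frac k{8\pi}\zeta_\star.$$

*Proof.* The first identity is immediate. For the second, put $\omega_a=\frac k4\vartheta_a=\frac\pi2(a+\frac12)$, and let
$$f_a=(\cos\omega_a,\sin\omega_a)^\top,\qquad \hat n_a=(-\sin\vartheta_a,\cos\vartheta_a)^\top.$$
The bracket in (11) equals
$$-\sqrt2\sin(\omega_a-\vartheta_a)=-\sqrt2\,f_a^\top\hat n_a.$$
The midpoint in (11) is
$$\Big(2\sqrt5,\ \cos\tfrac\pi k\cos\vartheta_a,\ \cos\tfrac\pi k\sin\vartheta_a,\ f_a^\top/\sqrt2\Big)^\top.$$
Only columns $1,2$ of $C(\zeta_\star)$ can be nonzero.

In rows $0,1,2$, the summands are trigonometric polynomials in $\vartheta_a$ with frequencies between $k/4-3\ge1$ and $k/4+1<k$. They sum to zero.

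The block in rows $3,4$ is $-\frac1{2\pi}\sum_af_af_a^\top\hat n_a\hat n_a^\top$. We have
$$f_af_a^\top=\frac12I+\frac{(-1)^a}2\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\sum_a\hat n_a\hat n_a^\top=\frac k2I,\qquad\sum_a(-1)^a\hat n_a\hat n_a^\top=0.$$
Hence this block is $-\frac k{8\pi}I$. ∎

*Proof of Theorem 1, part 1.* View the left side of (10) as a linear operator on $\mathbb C^{5\times5}$. Its determinant is analytic in $\mu$ and converges locally uniformly on $\{\operatorname{Re}\mu>0\}$ to the determinant of
$$\zeta\mapsto A\zeta+\frac{C(\zeta)}{1+\mu}.$$
This limit is nonzero for large $\mu$, because $A$ is invertible. By Lemma 3, it vanishes at $\mu_\star=k/(4\pi)-1$. Hurwitz's theorem shows that, for all large $N$, the operator $\mathcal J_1$ has an eigenvalue within $\varepsilon/2$ of $\mu_\star$.

Fix such an $N$. By Lemma 1 the eigenvalue is isolated, so we can enclose it in a circle of radius less than $\varepsilon/2$ that avoids the spectrum. The associated Riesz projection is continuous in the operator [15], and therefore remains nonzero for $\mathcal J_\gamma$ when $\gamma$ is close to one. Thus $\mathcal J_\gamma$ has spectrum inside the circle, and Lemma 1 shows that it is an eigenvalue. Conjugacy extends the conclusion to all of $\mathcal G$. ∎

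### B.4 Almost No Trajectory Stays Near the Ground Truths

Fix $N$ and $\gamma<1$ as above. The set $\mathcal G$ is a continuum, so we must also exclude trajectories that drift along it.

**Expanding cones.** By Lemma 1, there is a vertical line in the open right half-plane that avoids the spectrum and has an eigenvalue to its right. For $p\in\mathcal G$, let $\Pi_p\ne0$ be the real Riesz projection for the spectrum to the right of this line. It is continuous in $p$. The cone
$$K_p=\{v:\|v-\Pi_pv\|\le\|\Pi_pv\|\}$$
has nonempty interior.

Let $\Phi$ be the time-$T$ map of the flow. By the spectral gap, for large $T$, every $v\in K_p$ has an image $v'=D\Phi(p)v$ satisfying
$$\|v'-\Pi_pv'\|\le\tfrac12\|\Pi_pv'\|,\qquad\|v'\|\ge3\|v\|.$$
One $T$ works for all $p$, by isometric conjugacy. Since $\Phi$ is $C^1$ and $\mathcal G$ is compact, there are $r_1,L>0$ with the following properties.

- **(a)** Let $p,p'\in\mathcal G$. If $p',w,w'$ lie within $r_1$ of $p$ and $w'-w\in K_p$, then $\Phi(w')-\Phi(w)$ lies in $K_{p'}$ and has norm at least $2\|w'-w\|$.
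- **(b)** If $\operatorname{dist}(w,\mathcal G)\le r_1$, then $\|\Phi(w)-w\|\le L\operatorname{dist}(w,\mathcal G)$.

**Trajectories that stay close.** Put $r_0=r_1/(4L+3)$. Let $Z$ be the closed set of points whose entire forward $\Phi$-orbit stays within $r_0$ of $\mathcal G$. We claim that, for $w,w'\in Z$ and $p\in\mathcal G$,
$$\|w-p\|\le2r_0,\quad\|w'-w\|\le4Lr_0,\quad w'-w\in K_p\quad\Longrightarrow\quad w=w'.\tag{12}$$

Let $v_j=\Phi^j(w')-\Phi^j(w)$. Set $p_0=p$, and for $j\ge1$ let $p_j\in\mathcal G$ be nearest to $\Phi^j(w)$. By (b),
$$\|p_{j+1}-p_j\|\le(L+3)r_0\le r_1,\qquad\|v_{j+1}-v_j\|\le2Lr_0.$$
If $v_j\in K_{p_j}$ and $\|v_j\|\le4Lr_0$, then (a) gives $v_{j+1}\in K_{p_{j+1}}$ and
$$2\|v_j\|\le\|v_{j+1}\|\le\|v_j\|+2Lr_0.$$
It follows that $\|v_j\|\le2Lr_0$ and $\|v_{j+1}\|\le4Lr_0$. By induction, the norms are bounded and at least double at every step. Hence $v_0=0$, which proves (12).

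**Gaussian measure.** We use two standard facts about a full-support Gaussian measure on a separable Banach space [16]. Its Cameron–Martin space is dense. Its conditional measures on lines parallel to a nonzero Cameron–Martin vector have no atoms.

Fix $j$ and $w_0\in\Phi^{-j}(Z)$, and let $p\in\mathcal G$ be nearest to $\Phi^j(w_0)$. The derivative $D\Phi^j(w_0)$ is invertible, being the solution operator of a linear differential equation with bounded coefficients. Some Cameron–Martin vector $e$ is therefore mapped into the interior of $K_p$.

In a small enough ball around $w_0$, two points that differ by a multiple of $e$ have distinct images whose difference lies in $K_p$. By (12), the part of $\Phi^{-j}(Z)$ in this ball meets each line parallel to $e$ at most once. This part is a Borel set, so it has measure zero. By separability, countably many such balls cover $\Phi^{-j}(Z)$. Thus $\bigcup_j\Phi^{-j}(Z)$ is null.

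Every global solution with $\limsup_t\operatorname{dist}(w(t),\mathcal G)<r_0$ starts in this union. This proves the distance claim in Theorem 1.

### B.5 A Vanishing Loss Would Force Approach to the Ground Truths

The following lemma completes the proof of Theorem 1.

**Lemma 4.** On the gear CMP with $\gamma<1$, if $\mathcal L(w(t))\to0$, then $\operatorname{dist}(w(t),\mathcal G)\to0$.

*Proof.* We have $BB^\top\to I$ and $\dot F_z=Y_zB^\top-F_zBB^\top$. Let $|F|_*$ be the largest Euclidean norm of a row, over all rows and all $z$.

We first show that $F$ is bounded. For the MC loss this follows because $Y_z$ is bounded. For the TD loss, $\limsup_t\|\bar B\|_{\rm op}\le1$, so the upper derivatives satisfy
$$
\begin{aligned}
\tfrac{d}{dt}|F|_*&\le-(1-o(1))|F|_*+(\gamma+o(1))|\bar F|_*+O(1),\\
\tfrac{d}{dt}|\bar F|_*&\le\kappa\big(|F|_*-|\bar F|_*\big).
\end{aligned}\tag{13}
$$
The matrix $\begin{pmatrix}-1&\gamma\\ \kappa&-\kappa\end{pmatrix}$ has nonnegative off-diagonal entries and eigenvalues with negative real parts. Comparison with the corresponding linear system gives boundedness.

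Since $\mathbb E\|R_z\|^2\to0$, equation (3) now gives $\dot B\to0$. For the TD loss it follows that $\bar B-B\to0$.

Let $B^*(t)$ be the orthogonal polar factor of $B(t)$, and let $F^*(t)$ and $\pi^*(t)$ be its ground truth and policies. Then $B-B^*\to0$, and $\dot F^*\to0$ uniformly in $z$. The errors $D=F-F^*$ and $\bar D=\bar F-F^*$ satisfy
$$
\dot D=\begin{cases}-D+(M^\pi-M^{\pi^*})B^{*\top}+o(1)&\text{for MC},\\ -D+\gamma P^\pi\bar D+\gamma(P^\pi-P^{\pi^*})F^*+o(1)&\text{for TD},\end{cases}
$$
and $\dot{\bar D}=\kappa(D-\bar D)+o(1)$. All error terms are uniform in $z$.

Subtracting two rows at the same absorbing state cancels every term that contains a policy. These row differences of $D$ therefore tend to zero, and so does $\pi-\pi^*$ at absorbing states. The policy-error term is then $o(1)$ on all non-start rows. For MC, those rows of $D$ tend to zero directly. For TD, those rows of $D$ and $\bar D$ tend to zero by the comparison used in (13).

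It follows that $\pi-\pi^*\to0$ at the decision state. The policy-error term is now $o(1)$ on all rows, and the same argument finishes the proof. ∎

### B.6 Breaking the Circular Dependency

*Proof of Proposition 1.* For part 1, apply the proof of Lemma 4 with constant $B=B^*$. The hypothesis on $\mathcal L$ was used there only to obtain $BB^\top\to I$ and $\dot B\to0$, and both now hold by assumption.

For part 2, the target is fixed, so (3) is a gradient flow of $\mathcal L$ in $L^2$, with the $B$ coordinate weighted by $\eta$. Near an exact factorization with orthogonal $B$, the norm of $F$ is bounded and $BB^\top\succeq\frac12I$. Thus, for some constant $c_1$,
$$\|\nabla_F\mathcal L\|^2\ge\tfrac12\mathbb E\|R_z\|^2,\qquad\|\nabla_B\mathcal L\|\ge2\lambda\|BB^\top-I\|-c_1\big(\mathbb E\|R_z\|^2\big)^{1/2}.$$
Together with the direct upper bound on the gradient, these give
$$c_2\mathcal L\le\|\nabla\mathcal L\|^2\le c_3\mathcal L$$
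for positive constants $c_2,c_3$. While the solution remains in the neighborhood, the loss decays exponentially and the path has length $O(\sqrt{\mathcal L(0)})$. A solution that starts close enough therefore never leaves, and it converges exponentially to a point of zero loss. ∎

### B.7 The Attracting Two-Cycle

*Proof of Theorem 2.* Write $G_t(z)=F_{t,z}B_t$. The constraint in Definition 2 forces $F_z=G_{t+1}(z)B^\top$. Expanding the objective shows that $B_{t+1}$ maximizes the Frobenius inner product
$$\big\langle B,\ B_t\big(I+\eta\,\mathbb E[G_t^\top G_{t+1}]\big)\big\rangle.$$
When the matrix in parentheses is invertible, the unique maximizer is [14]
$$B_{t+1}=B_tS_t,\qquad S_t=\operatorname{polar}\big(I+\eta\,\mathbb E[G_t^\top G_{t+1}]\big),\tag{14}$$
where $\operatorname{polar}(K)=K(K^\top K)^{-1/2}$.

**Structure of the backups.** For $j=1,2$, let $a_j$ indicate the $N+2$ pairs that lead to $s_j$, and put
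$$\nu_j=\tfrac12(e_{s_j,+}+e_{s_j,-}),\qquad v_j=\tfrac12(e_{s_j,+}-e_{s_j,-}).$$
A policy that takes action $\theta^j\in\{\pm1\}$ at $s_j$ has $P=\sum_ja_j(\nu_j+\theta^jv_j)^\top$. For $\omega\in\mathbb R^2$, define
$$M(\omega)=(1-\gamma)I+\gamma\sum_ja_j(\nu_j+\omega^jv_j)^\top.$$
A backup maps $M(\omega)$ to $M((1-\gamma)\theta+\gamma\omega)$.

Since $v_j^\top P=0$, every iterate with $t\ge1$ satisfies $v_j^\top G_t=(1-\gamma)v_j^\top$. Its greedy actions at the absorbing states are therefore
$$\theta_t^j(z)=\operatorname{sign}(z^\top B_tv_j).\tag{15}$$

Suppose $\omega(z)$ and $\tilde\omega(z)$ have mean zero. Since $a_1\perp a_2$,
$$I+\eta\,\mathbb E[M(\omega)^\top M(\tilde\omega)]=I+\eta M(0)^\top M(0)+\eta\gamma^2(N+2)\sum_j\mathbb E[\omega^j\tilde\omega^j]\,v_jv_j^\top.\tag{16}$$
This matrix is symmetric. Both $M(0)$ and its transpose multiply $v_j$ by $1-\gamma$. So $v_j$ is an eigenvector of (16), with eigenvalue
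$$1+\eta(1-\gamma)^2+\tfrac12\eta\gamma^2(N+2)\,\mathbb E[\omega^j\tilde\omega^j].$$
On the orthogonal complement of $v_1,v_2$, the matrix is at least $I$. Now suppose that
$$\mathbb E[\omega^1\tilde\omega^1]\le-q^2/2,\qquad\mathbb E[\omega^2\tilde\omega^2]\ge0.\tag{17}$$
By the assumption on $N$, the eigenvalue on $v_1$ is at most $-1$, and all others are at least $1$. The polar factor of (16) is then exactly the reflection
$$S=I-4v_1v_1^\top.$$

**The cycle.** Let $B_t=S^t$, define $\theta_t$ by (15), and set
$$\omega_t=(-q\theta_t^1,\ \theta_t^2),\qquad G_t=M(\omega_t).$$
Almost everywhere, $\theta^1_{t+1}=-\theta^1_t$ and $\theta^2_{t+1}=\theta^2_t$. Since $1-\gamma-\gamma q=q$, we have $\omega_{t+1}=(1-\gamma)\theta_t+\gamma\omega_t$. The two correlations in (17) are $-q^2$ and $1$, so (14) gives $S_t=S$. This is an orbit of period two.

**Attraction.** Start within $L^2$ distance $\varepsilon$ of the first point of this orbit. Define $\theta_t$ by (15) for all $t\ge0$, using the actual $B_t$, and let
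$$\omega_0=(-q\theta_0^1,\ \theta_0^2),\qquad\omega_{t+1}=(1-\gamma)\theta_t+\gamma\omega_t.$$
These functions are odd almost everywhere, so they have mean zero. Write $G_t=M(\omega_t)+D_t$.

The actual greedy actions at time $0$ differ from $\theta_0$ with probability tending to zero as $\varepsilon\to0$. Hence $D_0$ and $D_1$ are bounded and have $L^2$ norms at most some $\varepsilon'$ that tends to zero with $\varepsilon$. For $t\ge1$ we have $D_{t+1}=\gamma P^{\pi_{t,z}}D_t$. Thus $D_t$ is $O(\varepsilon'\gamma^t)$ in $L^2$ and tends to zero uniformly.

Fix a small $\varepsilon_1>0$, and suppose $\|S_i-S\|\le\varepsilon_1$ for all $i<t$. By rotation invariance of the prior, each of the events $\theta^1_{i+1}\ne-\theta^1_i$ and $\theta^2_{i+1}\ne\theta^2_i$ has probability $O(\varepsilon_1)$. The deviations
$$d_i^1=\omega_i^1+q\theta_i^1,\qquad d_i^2=\omega_i^2-\theta_i^2$$
start at zero and obey
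$$d^1_{i+1}=\gamma d^1_i+q(\theta^1_i+\theta^1_{i+1}),\qquad d^2_{i+1}=\gamma d^2_i+\theta^2_i-\theta^2_{i+1}.$$
So $d_t=O(\sqrt{\varepsilon_1})$ in $L^2$, with a constant independent of $t$. Moreover,
$$\omega_t=(-q\theta_t^1,\ \theta_t^2)+d_t,\qquad\omega_{t+1}=(q\theta_t^1,\ \theta_t^2)+\gamma d_t.$$
For small $\varepsilon_1$, the pair $(\omega_t,\omega_{t+1})$ therefore satisfies (17).

The polar factor is Lipschitz near any bounded set of matrices whose singular values are at least one. Consequently,
$$S_t=S+O(\varepsilon'\gamma^t).$$
For small $\varepsilon$, this closes the induction. The errors are summable and $S^2=I$, so $B_{2t}$ converges to some $B_\infty$, and $B_{2t+1}$ converges to $B_\infty S\ne B_\infty$. The functions $\theta_t$ then converge in $L^2$ along each parity, and $d_t\to0$. Thus the iterates converge to a rotated copy of the cycle above. This proves part 1.

**Zero-shot value.** The reward in the theorem is $r=2v_1$, so its latent $z_t$ at iteration $t$ is a positive multiple of $B_tv_1$. The preceding estimate gives $\|B_i-B_0S^i\|=O(\varepsilon')$ for all $i$. Hence $\theta_i^1(z_t)=(-1)^{t-i}$ for all $i\le t$, and the recursion gives $\omega_t^1(z_t)=-q$.

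The action scores $F_{t,z_t}z_t$ are a positive multiple of $G_t(z_t)r$. At any start state, the latter equals $-\gamma q+o(1)$ for action $+$ and $o(1)$ for action $-$. Eventually the policy always moves to $s_2$, where it earns nothing. Moving to $s_1$ and then always choosing $+$ has value $\gamma$, which is optimal. ∎
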